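# Minimax and Uplink–Downlink Duality Via Two Determinant Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu's minimax duality pairs a Gaussian mutual information game under two trace constraints with a game of the same kind on the transposed channel. Its broadcast form expresses the optimal transmit covariance and the least favorable noises through the solution of a multiple-access problem. This paper gives short proofs of both results from one pair of inequalities, which follow from $\log x\le x-1$ and the Cauchy–Schwarz inequality for determinants. The channel matrix may have any shape and the covariances may be singular, yet the two proofs need no channel reduction, generalized inverse, or minimax theorem. Minimax duality is proved for every primal–dual solution with positive multipliers, as its statement requires. The broadcast form is proved for every nonzero channel under a sum power constraint or a single positive definite linear constraint. Together with the standard coding theorems, the same inequalities show that the two channels have the same sum capacity.

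**Index Terms**—Broadcast channel, determinant inequality, least favorable noise, minimax duality, multiple-access channel.

## I. INTRODUCTION

Reversing every link of a Gaussian vector broadcast channel leaves its sum capacity unchanged. The broadcast channel is

$$Y_k=H_kX+Z_k,\qquad k=1,\dots,K, \tag{1}$$

and the reversed channel is the multiple-access channel

$$\hat Y=\sum_{k=1}^K H_k^T\hat X_k+\hat Z. \tag{2}$$

Each noise vector has identity covariance, and both channels have total power $P$.

Let $H^T=[H_1^T\cdots H_K^T]$. Yu [1] explained this uplink–downlink duality through a game with payoff

$$f_H(S,N)=\log\frac{|HSH^T+N|}{|N|}=\log|I+SH^TN^{-1}H|, \tag{3}$$

in which one player chooses the input covariance $S$ and the other chooses the noise covariance $N$. His main result has two parts. Under trace constraints, transposing $H$ exchanges the solution of the game with its constraint matrices [1, Theorem 1]. Under the broadcast constraints, the solution is an explicit function of the solution of the multiple-access problem [1, Theorem 2].

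Both parts follow quickly from the Karush–Kuhn–Tucker (KKT) equations when $H$, $S$ and $N$ are invertible. The singular case is common, however, and it accounts for most of the proof. This paper gives one short argument that covers all cases.

### A. Literature Review

The sum capacity of (1) was found by Caire and Shamai [2] in the two-user, two-antenna case, and in general in [3]–[5]. These works combine dirty-paper coding [6] with Sato's bound [7]. The formula for the least favorable noise goes back to [3], and the completion of its diagonal blocks to [4].

In [1], singular matrices are handled by reducing the channel to subspaces on which they are invertible. Block inversions then show that the completed noise still satisfies the KKT conditions, and a further reduction treats receivers with several antennas. Chen and You [8, Lemma 1] show that Yu's formulas solve the stationarity equations for general matrices, using pseudoinverses and a truncated system. Their statement is the nearest antecedent of Lemma 1 below. Extensions to interference networks and to several input constraints appear in [9] and [10].

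The simplest earlier treatment of singular noise known to us is that of Shen, Attiah, Chen and Yu [11]. They extend the quadratic transform of fractional programming to generalized inverses under a range condition. The resulting auxiliary-variable representation leads from the minimax expression to the multiple-access capacity. Shen and Yu [12] match the KKT conditions of the two channels layer by layer, for weighted sum rates. For the singular case of the minimax problem they refer to the reductions in [1].

### B. Overview of Main Results

We take the candidate solution from [1] and bound the payoff directly against every deviation of either player (Lemma 1). The bounds are affine in the deviation, so they pass to singular covariances by a limit. They are used three times:

- Theorem 1 is minimax duality, for positive semidefinite constraint matrices and positive multipliers.
- Theorem 2 gives the saddle points for the broadcast channel, for $H\ne0$ and $P>0$.
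- Theorem 3 gives the equality of the operational sum capacities, without assuming the sum capacity theorem of [3]–[5].

These theorems are known, and the contribution is their proof. Compared with [1] and [8], the proof never solves or checks the KKT conditions of the game, and it has no cases depending on rank. Compared with [11], it has no auxiliary variable to optimize and no range condition to maintain. It does not use convexity of (3) in $N$. One application of Cauchy–Schwarz, to two explicit matrices, replaces these steps.

Several ideas are borrowed. The upper bound in Lemma 1 is the usual water-filling bound, and the Cauchy–Schwarz step is related to the completion of the square in [11]. The passage to Theorem 1 follows the pattern for conjugate saddle functions [13, Sec. 37], with a scaling argument adapted from [1]. The differences of inverses used for Theorem 3 come from polite water-filling [14], [8], and are the inverse-difference transform of [12].

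Section II proves the inequalities and minimax duality. Section III treats the broadcast channel, Section IV treats a linear input constraint, and Section V concludes. The appendices settle two uniqueness questions and are not needed for the theorems.

## II. DUALITY FOR THE MUTUAL INFORMATION GAME

All matrices are real, and $H$ is $m\times n$. Logarithms are natural. The factor $\frac12$ is left out of (3), so the multipliers below agree with those of [1].

The function (3) is nonincreasing in $N\succ0$. For arbitrary $S,N\succeq0$ we may therefore define, as in [12],

$$f_H(S,N)=\lim_{\epsilon\downarrow0}f_H(S,N+\epsilon I)\in[0,\infty]. \tag{4}$$

This agrees with the convention of [1]. If the range of $N$ contains that of $HSH^T$, the determinants are taken on the range of $N$. Otherwise the value is infinite. The extended function is still nonincreasing in $N$, and

$$f_H(tS,N)=f_H(S,N/t),\qquad t>0. \tag{5}$$

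Besides the matrix inversion lemma and the identity $|I+UV|=|I+VU|$, we use three elementary facts. If $M$ has positive eigenvalues, then $\log x\le x-1$ gives

$$\log|M|\le\operatorname{tr}(M-I). \tag{6}$$

If $U$ and $V$ have the same shape, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$|UV^T|^2\le|UU^T|\,|VV^T|. \tag{7}$$

If $A,N\succ0$, then

$$HA^{-1}H^T\preceq N\iff H^TN^{-1}H\preceq A, \tag{8}$$

because both sides say that $N^{-1/2}HA^{-1/2}$ has operator norm at most one.

### A. Two Determinant Inequalities

Fix an $n\times n$ matrix $Q\succ0$ and an $m\times m$ matrix $\Phi\succeq0$. Put $A=Q+H^T\Phi H$ and

$$\bar S=Q^{-1}-A^{-1},\qquad \bar N=HA^{-1}H^T,\qquad c=\log\frac{|A|}{|Q|}=f_{H^T}(\Phi,Q). \tag{9}$$

Both $\bar S$ and $\bar N$ are positive semidefinite. They have a common cost

$$p=\operatorname{tr}(Q\bar S)=\operatorname{tr}\big((A-Q)A^{-1}\big)=\operatorname{tr}(\Phi\bar N). \tag{10}$$

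First let the input deviate to any $S\succeq0$. By (8), $H^T(\bar N+\epsilon I)^{-1}H\preceq A$ for every $\epsilon>0$. Hence (3), (4) and (6) give

$$f_H(S,\bar N)\le\log|I+SA|=c+\log|Q(S+A^{-1})|\le c+\operatorname{tr}(QS)-p. \tag{11}$$

Next let the noise deviate to any $N\succ0$. Set

$$F=\Phi^{1/2},\qquad B=HQ^{-1}H^TF,\qquad W=I+B^TF.$$

Then $W$ is symmetric positive definite and $|W|=e^c$. The matrix inversion lemma gives $\bar S=Q^{-1}H^TFW^{-1}FHQ^{-1}$, so

$$H\bar SH^T=BW^{-1}B^T,\qquad p=\operatorname{tr}(W^{-1}B^TF)=\operatorname{tr}(I-W^{-1}). \tag{12}$$

Apply (7) to

$$U=\begin{bmatrix}W^{1/2}&B^TN^{-1/2}\end{bmatrix},\qquad V=\begin{bmatrix}W^{-1/2}&FN^{1/2}\end{bmatrix}.$$

Since $UV^T=W$, we obtain

$$|W|^2\le|W+B^TN^{-1}B|\cdot|W^{-1}+FNF|. \tag{13}$$

By (12), the first factor on the right equals $|W|\,|I+N^{-1}H\bar SH^T|$, whose logarithm is $c+f_H(\bar S,N)$. By (6) and (12), the logarithm of the second factor is at most $\operatorname{tr}(\Phi N)-p$. Thus

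$$c\le f_H(\bar S,N)+\operatorname{tr}(\Phi N)-p.$$

By (4), this extends to all $N\succeq0$. We have proved the following.

**Lemma 1:** For any $H$, any $Q\succ0$ and any $\Phi\succeq0$, the quantities in (9) and (10) satisfy

$$f_H(S,\bar N)\le c+\operatorname{tr}(QS)-p\qquad\text{for all }S\succeq0, \tag{14}$$

$$f_H(\bar S,N)\ge c-\operatorname{tr}(\Phi N)+p\qquad\text{for all }N\succeq0. \tag{15}$$

### B. Minimax Duality

For $Q_x,Q_z\succeq0$, consider the problem

$$C(H,Q_x,Q_z)=\max_{S\succeq0,\ \operatorname{tr}(Q_xS)\le1}\ \ \min_{N\succeq0,\ \operatorname{tr}(Q_zN)\le1}f_H(S,N). \tag{16}$$

A *solution* $(S^*,N^*,\lambda_x,\lambda_z)$ means a primal–dual optimal solution in the usual sense. The pair $(S^*,N^*)$ is a feasible saddle point of the Lagrangian with finite payoff $C=f_H(S^*,N^*)$, and complementary slackness holds. The multipliers are taken positive, since the duality theorem divides by them. With $Q^*=\lambda_xQ_x$ and $\Phi^*=\lambda_zQ_z$, these conditions read

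$$\operatorname{tr}(Q_xS^*)=\operatorname{tr}(Q_zN^*)=1, \tag{17}$$

$$f_H(S,N^*)\le C+\operatorname{tr}(Q^*S)-\lambda_x\qquad\text{for all }S\succeq0, \tag{18}$$

$$f_H(S^*,N)\ge C-\operatorname{tr}(\Phi^*N)+\lambda_z\qquad\text{for all }N\succeq0. \tag{19}$$

They imply that $C$ is the value of (16). When $S^*,N^*\succ0$, differentiating them gives the KKT equations [1, (10), (11)].

**Theorem 1:** Let $H$ be arbitrary and $Q_x,Q_z\succeq0$. Let $(S^*,N^*,\lambda_x,\lambda_z)$ be a solution of (16) with $\lambda_x,\lambda_z>0$, and put $\Psi_x=N^*/\lambda_z$ and $\Psi_z=S^*/\lambda_x$. Then

$$(\lambda_zQ_z,\ \lambda_xQ_x,\ \lambda_z,\ \lambda_x)$$

is a solution of the problem $C(H^T,\Psi_x,\Psi_z)$, and $C(H^T,\Psi_x,\Psi_z)=C(H,Q_x,Q_z)$. Moreover, $\lambda_x=\lambda_z$.

*Proof:* Take $S=tS^*$ in (18) and $N=N^*/t$ in (19). By (5), $(1-1/t)\lambda_z\le(t-1)\lambda_x$ for all $t>0$. Dividing by $t-1$ and letting $t\to1$ from each side gives $\lambda_x=\lambda_z$. Call this number $\lambda$.

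Given $\Phi\succeq0$, apply Lemma 1 to $Q^*+\epsilon I$ and $\Phi$. Since $\operatorname{tr}(Q^*\bar S)\le p$, inequalities (15) and (18) give

$$f_{H^T}(\Phi,Q^*+\epsilon I)-\operatorname{tr}(\Phi N^*)+p\ \le\ f_H(\bar S,N^*)\ \le\ C+p-\lambda.$$

Given $Q\succeq0$, apply Lemma 1 instead to $Q+\epsilon I$ and $\Phi^*$. Inequalities (14) and (19) give

$$f_{H^T}(\Phi^*,Q+\epsilon I)+\operatorname{tr}\big((Q+\epsilon I)S^*\big)-p\ \ge\ f_H(S^*,\bar N)\ \ge\ C-p+\lambda.$$

In each line, cancel $p$ and let $\epsilon\downarrow0$:

$$f_{H^T}(\Phi,Q^*)\le C+\operatorname{tr}(N^*\Phi)-\lambda\qquad\text{for all }\Phi\succeq0, \tag{20}$$

$$f_{H^T}(\Phi^*,Q)\ge C-\operatorname{tr}(S^*Q)+\lambda\qquad\text{for all }Q\succeq0. \tag{21}$$

By (17), $\operatorname{tr}(\Psi_x\Phi^*)=\operatorname{tr}(\Psi_zQ^*)=1$. Taking $\Phi=\Phi^*$ and $Q=Q^*$ therefore gives $f_{H^T}(\Phi^*,Q^*)=C$. As $N^*=\lambda\Psi_x$ and $S^*=\lambda\Psi_z$, we have obtained (17)–(19) for the transposed problem. ∎

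Lemma 1 also solves (16) whenever $Q_x\succ0$ and $Q_zH\ne0$. Take $Q=\lambda Q_x$ and $\Phi=\lambda Q_z$. Then $p$ is positive and does not depend on $\lambda$, and the choice $\lambda=p$ turns (10), (14) and (15) into (17)–(19).

The solution in Theorem 1 is unique if $S^*,N^*\succ0$, but uniqueness is false in general. Appendix A proves both statements.

## III. DUALITY FOR THE BROADCAST CHANNEL

### A. Saddle Point

Let $H\ne0$ and $P>0$. Write $N(k,k)$ for the diagonal block of $N$ that belongs to receiver $k$. The blocks may have any sizes. The broadcast game has payoff $f_H$ and strategy sets

$$\mathcal S=\{S\succeq0:\operatorname{tr}S\le P\},\qquad \mathcal N=\{N\succeq0:N(k,k)=I\text{ for all }k\}.$$

The multiple-access problem is

$$C_{\rm MAC}=\max\big\{\log|I+H^T\Sigma H|:\ \Sigma\succeq0\text{ block diagonal},\ \operatorname{tr}\Sigma\le P\big\}. \tag{22}$$

Let $\Sigma$ attain (22), and let $G=H(I+H^T\Sigma H)^{-1}H^T$ be the gradient there. The feasible set is convex, so $\Sigma$ also maximizes the linear function $\Sigma'\mapsto\operatorname{tr}(G\Sigma')$ on it. That maximum is $\nu P$, where $\nu$ is the largest eigenvalue among the blocks $G(k,k)$. Since $G\succeq0$ is nonzero, $\nu>0$. Thus

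$$G(k,k)\preceq\nu I,\qquad \operatorname{tr}(G\Sigma)=\nu P,\qquad \operatorname{tr}\Sigma=P, \tag{23}$$

where the last relation follows from the first two and feasibility. These relations identify $\nu$ as the Lagrange multiplier of the power constraint in (22).

**Theorem 2:** Let $H\ne0$ and $P>0$, and let $\Sigma$ solve (22) with multiplier $\nu$. Put

$$\bar S=(\nu I)^{-1}-(\nu I+\nu H^T\Sigma H)^{-1},\qquad \bar N=H(\nu I+\nu H^T\Sigma H)^{-1}H^T. \tag{24}$$

Then $\bar S\in\mathcal S$, and there exists $N'\succeq0$ with $\bar N+N'\in\mathcal N$. For every such $N'$, the pair $(\bar S,\bar N+N')$ is a saddle point of $f_H$ on $\mathcal S\times\mathcal N$, and

$$\max_{S\in\mathcal S}\min_{N\in\mathcal N}f_H(S,N)=\min_{N\in\mathcal N}\max_{S\in\mathcal S}f_H(S,N)=C_{\rm MAC}.$$

*Proof:* Apply Lemma 1 with $Q=\nu I$ and $\Phi=\nu\Sigma$. Then (9) becomes (24), with $c=C_{\rm MAC}$ and $\bar N=G/\nu$. By (10) and (23), $p=\nu P$ and $\operatorname{tr}\bar S=P$. Also $\bar N(k,k)\preceq I$, so the block-diagonal matrix with blocks $I-\bar N(k,k)$ is one choice of $N'$.

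Every $S\in\mathcal S$ has $\operatorname{tr}(QS)\le p$. Since $\Sigma$ is block diagonal, every $N\in\mathcal N$ has $\operatorname{tr}(\Phi N)=\nu\operatorname{tr}\Sigma=p$. Monotonicity in the noise, (14) and (15) now give

$$f_H(S,\bar N+N')\le f_H(S,\bar N)\le C_{\rm MAC}\le f_H(\bar S,N) \tag{25}$$

for all $S\in\mathcal S$ and $N\in\mathcal N$. This is the saddle-point property, with value $C_{\rm MAC}$. ∎

Inequalities (14) and (15) hold outside $\mathcal S$ and $\mathcal N$ as well. They therefore show that $\nu$ and $\nu\Sigma$ are multipliers for the power constraint and the noise constraints of the broadcast game. This is the Lagrangian interpretation of uplink–downlink duality found in [1].

### B. Sum Capacity

To pass from the optimization problems to the channels, we use three standard coding results.

1. The sum capacity of (2) is $\frac12C_{\rm MAC}$ [15, Ch. 9].
2. For any $N\in\mathcal N$, the sum capacity of (1) is at most the capacity $\frac12\max_{S\in\mathcal S}f_H(S,N)$ of the channel with cooperating receivers and joint noise covariance $N$ [7].
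3. If $S_1,\dots,S_K\succeq0$ have their sum in $\mathcal S$, then dirty-paper coding [6], [2], [15, Ch. 9] achieves on (1) the rates

$$R_k=\tfrac12f_{H_k}(S_k,N_k),\qquad N_k=I+H_k\Big(\sum_{j>k}S_j\Big)H_k^T. \tag{26}$$

None of these results relates (1) to (2). The link is supplied by applying (15) once for each user.

**Theorem 3:** For $H\ne0$ and total power $P>0$, the channels (1) and (2) have the same sum capacity.

*Proof:* Sato's bound with $N=\bar N+N'$ and (25) bound the sum capacity of (1) by $\frac12C_{\rm MAC}$. A singular $N$ causes no difficulty here. Its range contains that of $H$, so the cooperative channel is an ordinary Gaussian channel on that range.

For achievability, keep $Q=\nu I$ and $\Phi=\nu\Sigma$, and let $\Phi_k$ be the diagonal blocks of $\Phi$. Define

$$A_0=Q,\qquad A_k=A_{k-1}+H_k^T\Phi_kH_k,\qquad S_k=A_{k-1}^{-1}-A_k^{-1}\succeq0.$$

Then $A_K=A$, the $S_k$ sum to $\bar S\in\mathcal S$, and $N_k=I+H_k(A_k^{-1}-A^{-1})H_k^T$. Inequality (15), with $(H_k,A_{k-1},\Phi_k)$ in place of $(H,Q,\Phi)$, gives

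$$\begin{aligned}2R_k&\ge\log\frac{|A_k|}{|A_{k-1}|}-\operatorname{tr}(\Phi_kN_k)+\operatorname{tr}(\Phi_kH_kA_k^{-1}H_k^T)\\&=\log\frac{|A_k|}{|A_{k-1}|}-\operatorname{tr}\Phi_k+\operatorname{tr}\big(\Phi_k\bar N(k,k)\big).\end{aligned}$$

Summing over $k$ yields $2\sum_kR_k\ge c-\nu P+p=C_{\rm MAC}$. ∎

### C. The Set of Least Favorable Noises

The freedom in $N'$ accounts for all the nonuniqueness in the broadcast game. This is asserted for the reduced channel in [1, Appendix B]. Appendix B below proves it for every nonzero $H$.

**Proposition 1:** Under the hypotheses of Theorem 2, the saddle points of $f_H$ on $\mathcal S\times\mathcal N$ are exactly the pairs $(\bar S,N)$ with $N\in\mathcal N$ and $N\succeq\bar N$.

## IV. DUALITY UNDER A LINEAR INPUT CONSTRAINT

The extension in [1, Theorem 3] follows by a change of variables.

**Corollary 1:** Let $H\ne0$, $P>0$ and $Q_x\succ0$. Replace the broadcast power constraint by $\operatorname{tr}(Q_xS)\le P$. Give the noise in (2) covariance $Q_x$, so that the objective in (22) becomes $f_{H^T}(\Sigma,Q_x)$. Then Theorems 2 and 3 and Proposition 1 hold with

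$$\bar S=(\nu Q_x)^{-1}-(\nu Q_x+\nu H^T\Sigma H)^{-1},\qquad \bar N=H(\nu Q_x+\nu H^T\Sigma H)^{-1}H^T. \tag{27}$$

*Proof:* Use $Q_x^{1/2}X$ as the broadcast input and $Q_x^{-1/2}\hat Y$ as the multiple-access output. This gives the setting of Section III with channel $HQ_x^{-1/2}$ and input covariance $Q_x^{1/2}SQ_x^{1/2}$. Transforming (24) back gives (27). ∎

Two printed formulas in [1] should be read accordingly. The first term of its (68) should be $(\nu Q_x)^{-1}$, and the determinant in its (67) should be divided by $|Q_x|$.

## V. CONCLUSION

The two bounds of Lemma 1 hold for every channel matrix, with $Q\succ0$ and $\Phi\succeq0$ arbitrary. Comparing them with the optimality inequalities of a given solution yields minimax duality. Evaluating them at the multiple-access optimum yields the saddle points of the broadcast game. Summing the lower bound over the users shows that dirty-paper coding attains the value of that game. In all three arguments, singular covariances are handled by the limit that defines the payoff.

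## APPENDIX A: UNIQUENESS IN THEOREM 1

Suppose that $S^*,N^*\succ0$. By (18) and (19), the gradient of $f_H$ at $(S^*,N^*)$ is $(Q^*,-\Phi^*)$.

Take any solution of the transposed problem. By Theorem 1 its two multipliers are equal, so write it as $(\Phi',Q',\mu,\mu)$ and put $s=\mu/\lambda$. Theorem 1, applied to this solution, shows that $(sS^*,sN^*,\mu,\mu)$ solves $C(H,Q'/\mu,\Phi'/\mu)$. Hence the gradient of $f_H$ at $(sS^*,sN^*)$ is $(Q',-\Phi')$. By (5), this gradient also equals $(Q^*,-\Phi^*)/s$. The relations $\operatorname{tr}(\Psi_zQ')=1=\operatorname{tr}(\Psi_zQ^*)$ force $s=1$. Therefore $(\Phi',Q',\mu)=(\Phi^*,Q^*,\lambda)$.

For a singular example, take $H=[1\ \ 0]$, $Q_z=1$ and $Q_x=\operatorname{diag}(1,t)$ with $t>0$. The construction after Theorem 1 gives $S^*=\operatorname{diag}(1,0)$, $N^*=1$ and $\lambda=\frac12$ for every $t$. The transposed problem is thus independent of $t$. By Theorem 1, every matrix $\frac12\operatorname{diag}(1,t)$ is an optimal noise covariance for it.

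## APPENDIX B: PROOF OF PROPOSITION 1

Theorem 2 shows that the listed pairs are saddle points. Conversely, let $(S,N)$ be a saddle point, and keep the notation from the proof of Theorem 2. All saddle points have the same value $c$, so

$$c\le f_H(S,\bar N+N')\le f_H(S,\bar N).$$

Since $\operatorname{tr}(QS)\le p$, equality holds throughout (11). Equality in (6) forces every eigenvalue of the symmetric matrix $\nu(S+A^{-1})$ to be one. Hence $S=\bar S$.

The function $f_H(\cdot,N)$ is finite at $(P/n)I$, so the range of $N$ contains that of $H$. On the range of $N$, the matrix $M=H\bar SH^T+N$ is invertible. With the inverse taken there, the gradient of $f_H(\cdot,N)$ at $\bar S$ is $D=H^TM^{-1}H$. By (5) and (15),

$$f_H(t\bar S,N)\ge c+p(1-1/t),\qquad t>0,$$

with equality at $t=1$. Differentiating at $t=1$ gives $\operatorname{tr}(D\bar S)=p=\nu P$.

Because $\bar S$ maximizes $f_H(\cdot,N)$ on $\mathcal S$, we have $\operatorname{tr}(DS')\le\nu P$ for all $S'\in\mathcal S$. Thus $D\preceq\nu I$. Applying (8) on the range of $N$ gives $M\succeq HH^T/\nu$, and so

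$$N=M-H\bar SH^T\succeq H(\nu^{-1}I-\bar S)H^T=\bar N.\qquad∎$$
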